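\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand\Var{\mathrm{Var}}
\newcommand\IMSE{\mathrm{IMSE}}
\newcommand\E{\mathbb E}
\newcommand\T{\mathbb T}
\newcommand\HH{\mathcal H}
\title{The exact minimax risk and the optimal unit-specific designs in nonparametric regression with correlated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract:}
A regression function of smoothness $\beta>1/2$ is to be estimated from $m$ independent units, each measured at most $n$ times. The errors within a unit are Gaussian, and their autocovariance $R$ satisfies the Sacks--Ylvisaker conditions with jump function $\alpha$. We allow the sampling times to differ between units and to be chosen sequentially. We prove that, uniformly in $n\geq2$, the minimax integrated risk with weight $w$, over all such designs and all estimators, is asymptotic to
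\[
\frac1m\int_0^1R(t,t)w(t)\,dt+\frac{(\log m)^2}{4\pi^2\beta^2\,m(n-1)}\Big(\int_0^1\sqrt{\alpha(t)w(t)}\,dt\Big)^2 .
\]
Thus two measurements per unit give an almost parametric rate, and $n$ measurements are as good as the whole curve if and only if $n/(\log m)^2\to\infty$. Common and independent designs need $n$ to be a power of $m$ for this. An explicit linear estimator attains the bound. When $n=O((\log m)^2)$, all optimal non-sequential designs have the same limit: locations with density proportional to $\sqrt{\alpha w}$ and log-uniform spacings. A two-stage design attains the bound without knowledge of $R$ or $\beta$.

\section{Introduction}

In a growth study, or in a stochastic simulation indexed by a parameter, a mean curve has to be recovered from a few measurements on each of many units. Measurements on the same unit are correlated. The experimenter would like to know how much can be gained from this correlation, and at which times the measurements should be taken. The model is
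\begin{equation}\label{model}
Y_j(t)=g(t)+\varepsilon_j(t),\qquad t\in T_j,\quad j=1,\dots,m,
\end{equation}
where the $\varepsilon_j$ are independent copies of a centered process $\varepsilon$ with autocovariance $R$, and each set $T_j\subset[0,1]$ has at most $n$ points.

Hart and Wehrly (1986) \cite{HW} studied kernel estimators in this model under a \emph{common} design, $T_1=\dots=T_m$. Benelmadani, Benhenni and Louhichi (2018a) \cite{BBL}, whose paper is our starting point, brought in the methods of Sacks and Ylvisaker (1966) \cite{SY}. They use $R$ through an orthogonal projection in its Reproducing Kernel Hilbert Space (RKHS), and they lower the variance of the Gasser--M\"uller estimator with bandwidth $h$ by a term of order $1/(mn^2h)$. The same authors (2018b) \cite{BBL2} obtained the design density proportional to $(\alpha w)^{1/3}$ for a trapezoidal kernel estimator. Dette, Konstantinou and Schorning (2018) \cite{DKS} constructed designs for series estimators under Markovian errors. In these works the estimator has a prescribed form and there is a single set of sampling times.

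Cai and Yuan (2011) \cite{CY} found the minimax rates for smooth curves observed with measurement errors. In our notation they are $1/m+n^{-2\beta}$ for a common design, and $1/m+(mn)^{-2\beta/(2\beta+1)}$ for an \emph{independent} design, in which all the times are i.i.d. In both cases the rate $1/m$ requires $n$ to be at least of order $m^{1/(2\beta)}$. For later results on these two kinds of designs, see Berger, Hermann and Holzmann (2023) \cite{BHH} and Kassi and Patilea (2025) \cite{KP}. For random times and fixed $n$, Wang (2003) \cite{Wang} showed that using the correlation reduces the variance of a kernel estimator by a constant factor.

In this paper we optimize over the estimator and over all the sets $T_j$ together, and we find the exact asymptotic value of the resulting risk. The gain from the correlation is then a power of $m$. For instance, for a Wiener error process, $w\equiv1$ and $\beta=2$, two measurements per unit give the minimax risk
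\[
(1+o(1))\,\frac{(\log m)^2}{16\pi^2m}.
\]
With two common times no estimator is consistent. With two independent uniform times no estimator improves on the rate $(m\log m)^{-4/5}$.

The reason for the gain is that two nearby responses of one unit have a difference with small variance. This is the principle of the multilevel Monte Carlo method of Heinrich and Sindambiwe (1999) \cite{HS} and Giles (2008) \cite{Giles}, in which a squared logarithm is the familiar cost of the critical case. Drawing the level at random is an idea used by Rhee and Glynn (2015) \cite{RG}. Our upper bounds rest on these ideas. Our lower bound combines the van Trees inequality with a bound on the trace of the Fisher information, as Gill and Massar (2000) \cite{GM} and Barnes, Han and \"Ozg\"ur (2020) \cite{BHO} did in other problems. The factor $\pi^{-1}\log$ is a partial sum of the singular values of integration, and it also occurs for triangular truncation, see Mathias (1993) \cite{Mathias}. To our knowledge, the exact risk, its validity against all sequential designs, the estimator that attains it and the description of the optimal designs are new.

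Section 2 constructs the estimator and lists the assumptions. Section 3 gives the minimax risk, the optimal designs and the adaptive procedure. Section 4 makes the comparison with the classical designs, and treats fractional errors and measurement errors. The proofs are in Section 5. They use two lemmas on the RKHS, which are proved in the Appendix.

\section{Construction of the estimator using unit-specific designs}

We take $\varepsilon$ jointly measurable, with continuous paths when it is Gaussian. Let $w$ be a positive continuous function on $[0,1]$, and put $\|y\|_w^2=\int_0^1y^2w$ and $\IMSE_g(\hat g)=\E\|\hat g-g\|_w^2$. For $\beta>0$, let $|g|_\beta$ be the sum of the uniform norms of $g,\dots,g^{(\lceil\beta\rceil-1)}$ and of the H\"older constant, of exponent $\beta-\lceil\beta\rceil+1$, of the last of them. We set $\Sigma(\beta,L)=\{g:|g|_\beta\le L\}$ and $\ell=\log m$. Limits are taken as $m\to\infty$, and $n$ may depend on $m$.

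\begin{definition}
A sequential design is a rule which, at each step, either stops or selects a unit and a time. The decision is a measurable function of the earlier responses and of a random seed independent of the errors. No unit is selected more than $n$ times, and $T_j$ is the set of times used for unit $j$. The design is non-sequential if the rule ignores the responses, and fixed if it also ignores the seed. The minimax risk is
\[
\mathcal R_{m,n}=\inf_{\text{sequential designs}}\ \inf_{\hat g}\ \sup_{g\in\Sigma(\beta,L)}\IMSE_g(\hat g).
\]
\end{definition}

\subsection{Cluster estimator}

Let $\T=\mathbb R/2\pi\mathbb Z$ and $G(x)=(1-\cos x)/2$. We identify a function $y$ on $[0,1]$ with the even function $y\circ G$ on $\T$, which removes the boundary effects. The Chebyshev coefficients and partial sums of $y$ are
\[
y_k=\frac1{2\pi}\int_\T y(G(x))\cos kx\,dx,\qquad \Pi_Ky=y_0+2\sum_{k=1}^Ky_k\cos kx .
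\]
Jackson's theorem states that the uniform distance from $g$ to the polynomials of degree $K\geq1$ is at most $C_\beta|g|_\beta K^{-\beta}$ (see \cite{DL}, Chapter 7). By Parseval's identity,
\begin{equation}\label{jackson}
\|\Pi_Kg-g\|_w^2\le C\sum_{k>K}g_k^2\le C'K^{-2\beta}\qquad\text{for }g\in\Sigma(\beta,L).
\end{equation}

Choose integers $q\ge1$ and $0\le K_0<K$, and numbers $0<h<\bar h<2\pi/q$. Choose also a positive density $p$ on $\T$ and a positive density $\psi$ on $[h,\bar h]$. A \emph{cluster} consists of the $q+1$ times $G(x_0),\dots,G(x_q)$, where
\[
x_i=U+iD,\qquad U\sim p\ \text{ and }\ D\sim\psi\ \text{ are independent.}
\]
Write $\Delta_iy=y(G(x_i))-y(G(x_{i-1}))$ and
\[
b_k=\frac2\pi\int_{kh}^{k\bar h}\frac{1-\cos v}{v^2}\,dv .
\]
From the values of $y$ on the cluster we form $X[y]=X_0+2\sum_{k=1}^KX_k\cos kx$, where
\begin{equation}\label{Xk}
X_k=\begin{cases}
\dfrac{y(G(U))\cos kU}{2\pi p(U)}, & 0\le k\le K_0,\\[0.5cm]
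\dfrac{1}{2\pi^2q\,k\,b_k\,p(U)\,D\psi(D)}\displaystyle\sum_{i=1}^q\frac{\Delta_iy\,(\cos kx_i-\cos kx_{i-1})}{D}, & K_0<k\le K.
\end{cases}
\end{equation}

\begin{lemma}\label{unbiased}
If $y\circ G$ is square integrable, then $\E X[y]=\Pi_Ky$.
\end{lemma}

\begin{definition}\label{estimator}
Let $f$ be a positive density on $[0,1]$, let $\ell<K\le m$, and let $m$ be large. Put
\begin{gather*}
N=\lceil n\ell^{-1/4}\rceil,\quad q=\lfloor n/N\rfloor-1,\quad K_0=\lfloor\ell\rfloor,\quad h=\frac1{K\ell},\quad \bar h=\ell^{-1/2},\quad \lambda=\log(\bar h/h),\\
\psi(e)=\frac1{\lambda e},\qquad p=\Big(1-\frac1{\log\ell}\Big)\frac{(f\circ G)\,|G'|}{2}+\frac1{2\pi\log\ell}.
\end{gather*}
Each unit is observed on $N$ clusters, all drawn independently of each other and of the errors. If $X^{j,c}$ denotes the map $X$ for cluster $c$ of unit $j$, the cluster estimator is
\[
\hat g_{K,f}=\frac1{mN}\sum_{j=1}^m\sum_{c=1}^NX^{j,c}[Y_j].
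\]
\end{definition}

Each unit is measured $N(q+1)\le n$ times. If $n\le\ell^{1/4}$, then $N=1$ and $q=n-1$. Otherwise $\ell^{1/4}/2\le n/N\le\ell^{1/4}$. Hence, uniformly in $n\ge2$,
\begin{equation}\label{Nq}
1\le q\le\ell^{1/4}\qquad\text{and}\qquad Nq=(1+o(1))(n-1).
\end{equation}

\begin{remark}
The sum in \eqref{Xk} is, apart from a boundary term, the bilinear form defined by the inverse of a Wiener autocovariance matrix. The same form gives the projection estimator of \cite{BBL} for Wiener errors. Here it is averaged over the locations and the scales of the clusters. Computing $\hat g_{K,f}$ does not require $R$.
\end{remark}

\subsection{Assumptions and comments}

Let $\HH$ be the RKHS of $R$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For a finite set $T$, let $V_T$ be the span of $\{R(\cdot,t):t\in T\}$ and let $P_T$ be the orthogonal projection on $V_T$. We use the conditions of \cite{SY} and \cite{BBL} in the following form.
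\begin{itemize}
\item[(A)] $R$ is continuous on $[0,1]^2$. On each of the triangles $\{s<t\}$ and $\{s>t\}$ it has derivatives up to order two, which extend continuously to the closed triangle.
\item[(B)] The jump function $\alpha(t)=R^{(0,1)}(t,t^-)-R^{(0,1)}(t,t^+)$ is Lipschitz and bounded away from zero.
\item[(C)] $R^{(0,2)}(\cdot,t^+)\in\HH$ for $0<t<1$, and $\sup_t\|R^{(0,2)}(\cdot,t^+)\|<\infty$.
\end{itemize}
Under (A), the function $R^{(0,1)}(\cdot,t)$ has a jump $\alpha(t)$ at $t$ and a bounded derivative $R^{(1,1)}(\cdot,t)$ elsewhere. Integrating over rectangles gives, for every step function $\phi$,
\begin{equation}\label{Q}
\Var\int\phi\,d\varepsilon=Q(\phi):=\int_0^1\alpha\phi^2+\int_0^1\!\!\int_0^1R^{(1,1)}(s,t)\phi(s)\phi(t)\,ds\,dt .
\end{equation}
In particular, for $Y=g+\varepsilon$ with $g\in\Sigma(\beta,L)$ and for $s<t$,
\begin{equation}\label{incr}
\E(Y(t)-Y(s))^2=\int_s^t\alpha+O\big((t-s)^{2\min(\beta,1)}\big).
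\end{equation}
Assumption (C) and Gaussianity are used only for the lower bounds.

\begin{example}
The Wiener process, $R(s,t)=\min(s,t)$, satisfies (A)--(C) with $\alpha\equiv1$. The Ornstein--Uhlenbeck process, $R(s,t)=e^{-a|s-t|}$ with $a>0$, satisfies them with $\alpha\equiv2a$. Non-Markovian examples are given in \cite{SY}.
\end{example}

\section{Asymptotic results}

\subsection{Evaluation of the IMSE}

\begin{proposition}\label{upper}
Suppose that (A) and (B) hold and that $\beta>1/2$. Then
\[
\IMSE_g(\hat g_{K,f})\le\|\Pi_Kg-g\|_w^2+\frac1m\Big(\int_0^1R(t,t)w(t)\,dt+o(1)\Big)+\frac{(\log K)^2+o(\ell^2)}{\pi^2m(n-1)}\int_0^1\frac{\alpha w}{f},
\]
uniformly in $g\in\Sigma(\beta,L)$, $n\ge2$, $\ell<K\le m$ and $f$.
\end{proposition}

The last integral is smallest for
\[
f^*=\frac{\sqrt{\alpha w}}{\kappa},\qquad\text{where }\kappa=\int_0^1\sqrt{\alpha w},
\]
and its value is then $\kappa^2$.

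\subsection{Minimax risk}

Our main result says that no design and no estimator can improve on this bound. Put
\[
\mathcal V_{m,n}=\frac1m\int_0^1R(t,t)w(t)\,dt+\frac{\kappa^2(\log m)^2}{4\pi^2\beta^2\,m(n-1)} .
\]

\begin{theorem}\label{main}
Suppose that $\varepsilon$ is Gaussian and that (A)--(C) hold. Let $\beta>1/2$ and $L>0$. Then
\[
\lim_{m\to\infty}\ \sup_{n\ge2}\ \Big|\frac{\mathcal R_{m,n}}{\mathcal V_{m,n}}-1\Big|=0 .
\]
The minimax risk is asymptotically attained by $\hat g_{K,f^*}$ with $K=\lceil\ell\,m^{1/(2\beta)}\rceil$. If $\beta>1$, it is also asymptotically attained by a linear estimator on a fixed design.
\end{theorem}

The first term of $\mathcal V_{m,n}$ is the risk of the average of $m$ completely observed curves. The second is the price of sampling. It does not depend on $L$. It involves $n-1$ because one measurement on each unit carries almost no information on the high frequencies of $g$. The transition from sparse to dense sampling follows at once.

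\begin{corollary}
Under the assumptions of Theorem \ref{main}, and for $n=n_m\ge2$, we have $\mathcal R_{m,n}=O(1/m)$ if and only if $\liminf n/(\log m)^2>0$. Moreover, $m\mathcal R_{m,n}\to\int_0^1R(t,t)w(t)\,dt$ if and only if $n/(\log m)^2\to\infty$.
\end{corollary}

\subsection{Optimal designs}

A \emph{gap} of $T_j$ is an interval $[t,t']$ between two consecutive points of $T_j$. Its location is $t$, and its exponent is the number $\tau$ such that $t'-t=m^{-\tau}$. We describe a non-sequential design by the measure
\[
\nu_m=\frac1{m(n-1)}\,\E\sum_{j=1}^m\ \sum_{\text{gaps of }T_j}\delta_{(t,\tau)}
\]
on the compact space $[0,1]\times[0,\infty]$. Its mass is at most one.

\begin{theorem}\label{structure}
Suppose that the assumptions of Theorem \ref{main} hold and that $2\le n=O((\log m)^2)$. Consider any sequence of non-sequential designs and of estimators $\hat g$.
\begin{enumerate}
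\item[(i)] If $\nu_m$ converges weakly to $\nu$, and $\rho$ is the density of the absolutely continuous part of $\nu$, then
\[
\liminf_{m\to\infty}\frac{m(n-1)}{(\log m)^2}\Big(\sup_{g\in\Sigma(\beta,L)}\IMSE_g(\hat g)-\frac1m\int_0^1R(t,t)w(t)\,dt\Big)\ge\frac1{\pi^2}\int_0^1\!\!\int_0^{\frac1{2\beta}}\frac{\alpha(t)w(t)}{\rho(t,\tau)}\,d\tau\,dt .
\]
\item[(ii)] If $\sup_{g\in\Sigma(\beta,L)}\IMSE_g(\hat g)\le(1+o(1))\mathcal R_{m,n}$, then $\nu_m$ converges weakly to the product of $f^*(t)\,dt$ and the uniform distribution on $[0,1/(2\beta)]$.
\end{enumerate}
\end{theorem}

An optimal design must therefore spread its spacings evenly, on the logarithmic scale, between $m^{-1/(2\beta)}$ and $1$. If the limit $\nu$ misses an interval of exponents in $[0,1/(2\beta)]$, even the rate is lost.

\subsection{Unknown autocovariance and smoothness}

By Theorem \ref{structure}(ii), when $n=O((\log m)^2)$ no non-sequential design is optimal for two values of $\beta$, or for two non-proportional jump functions. One pilot stage removes this obstacle.

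\begin{theorem}\label{adaptive}
There is a design in two stages, carried out on different units, and an estimator $\tilde g$, both depending only on $m$, $n$ and $w$, with the following property. For every $\beta>1/2$, every $L>0$ and every error process satisfying (A), (B) and $\sup_t\E\varepsilon(t)^4<\infty$,
\[
\sup_{g\in\Sigma(\beta,L)}\IMSE_g(\tilde g)\le(1+o(1))\,\mathcal V_{m,n},\qquad\text{uniformly in }n\ge2 .
\]
\end{theorem}

\section{Comparison with the classical designs and with other error processes}

The lower bounds of \cite{CY} concern a model with measurement errors. The next proposition shows that the two classical designs are inefficient in Model \eqref{model} as well, however the correlation is used in the estimator. Its first part is the argument of \cite{CY}.

\begin{proposition}\label{classical}
Let $\varepsilon$ be the Wiener process and let $\beta,L>0$. There is $c>0$ such that, for $m,n\ge2$, the maximal IMSE over $\Sigma(\beta,L)$ of any estimator is at least $c\,n^{-2\beta}$ under a fixed common design, and at least $c\,\big(mn^2\log(mn)\big)^{-2\beta/(2\beta+1)}$ when all the times are independent and uniform.
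\end{proposition}

The next theorem shows that the Sacks--Ylvisaker class is the boundary between parametric and nonparametric rates. It also gives the amount of measurement error that the gain can withstand.

\begin{theorem}\label{rates}
Let $\varepsilon$ be a fractional Brownian motion of index $H\in\,]0,1[$, and let $\beta\ge1$. Suppose that an independent $\mathcal N(0,\sigma^2)$ error is added to each response. Then, for large $m$ and uniformly in $n\ge2$ and $0\le\sigma\le1$,
\[
\mathcal R_{m,n}\asymp\frac1m+\Big(\frac{\sigma^2}{mn}\Big)^{\frac{2\beta}{2\beta+1}}+
\begin{cases}
(mn)^{-\frac{2\beta}{2\beta+1-2H}} & \text{if }H<1/2,\\
(\log m)^2/(mn) & \text{if }H=1/2,\\
0 & \text{if }H>1/2.
\end{cases}
\]
\end{theorem}

\begin{remark}
For fixed $\sigma>0$ this is the rate of \cite{CY} for independent designs. The gain thus requires precise measurements, as in the model of \cite{BBL}. Note also that the relative remainders in Section 3 tend to zero very slowly. The tuning in Definition \ref{estimator} was chosen for the proofs, and we make no claim about small samples.
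\end{remark}

\section{Proofs}

The letters $c$ and $C$ denote positive constants that do not depend on $m$, $n$, $K$, $f$ or $g\in\Sigma(\beta,L)$. We write $\|\cdot\|_2$ for the unweighted $L^2$ norm, on $[0,1]$ or on $\T$.

\subsection{Proof of Lemma \ref{unbiased}.}
It is clear that $\E X_k=y_k$ for $k\le K_0$. Let $k>K_0$ and $z=y\circ G$. By translation invariance,
\begin{align*}
&\int_\T\big(z(x+e)-z(x)\big)\big(\cos k(x+e)-\cos kx\big)dx\\
&\qquad=\int_\T z(x)\big(2\cos kx-\cos k(x+e)-\cos k(x-e)\big)dx=4\pi y_k(1-\cos ke).
\end{align*}
The $q$ terms of \eqref{Xk} have the same expectation, so that
\[
\E X_k=\frac{2y_k}{\pi kb_k}\int_h^{\bar h}\frac{1-\cos ke}{e^2}\,de=y_k .\quad\Box
\]

\subsection{Proof of Proposition \ref{upper}.}
Given the curves $Y_j$, the variables $X^{j,c}[Y_j]$ are independent with means $\Pi_KY_j$. Hence
\begin{equation}\label{decomp}
\IMSE_g(\hat g_{K,f})\le\|\Pi_Kg-g\|_w^2+\frac1m\E\|\Pi_K\varepsilon\|_w^2+\frac1{mN}\E\|X[Y]\|_w^2 .
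\end{equation}
Since $\E\|\varepsilon\circ G\|_2^2<\infty$ and $K>\ell$, Parseval's identity gives $\E\|\Pi_K\varepsilon-\varepsilon\|_w^2=o(1)$. Thus $\E\|\Pi_K\varepsilon\|_w^2=\int R(t,t)w(t)dt+o(1)$. In view of \eqref{Nq}, it remains to prove that
\begin{equation}\label{goal}
q\,\E\|X[Y]\|_w^2\le\frac{(\log K)^2+o(\ell^2)}{\pi^2}\int_0^1\frac{\alpha w}f .
\end{equation}
Write $X=X^{\rm low}+X^{\rm high}$, according to whether $k\le K_0$ or $k>K_0$. Since $1/p\le2\pi\log\ell$,
\begin{equation}\label{low}
\E\|X^{\rm low}\|_w^2\le C\ell\log\ell=o(\ell^2/q).
\end{equation}

For the other part, define on $\T$
\[
S=\sum_{i=1}^q\frac{\Delta_iY}{D}\,1_{]x_{i-1},x_i]},\qquad
\mathcal MS(x)=\frac1\pi\sum_{K_0<k\le K}\frac1{b_k}\int_\T S(v)\sin k(x-v)\,dv .
\]
Let $F^{\rm ev}(x)=(F(x)+F(-x))/2$. Integrating $\sin kv$ over the steps of $S$ shows that
\begin{equation}\label{hilbert}
X^{\rm high}=\frac{(\mathcal MS)^{\rm ev}}{\pi q\,p(U)\,D\psi(D)} .
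\end{equation}
The operator $\mathcal M$ is a truncated Hilbert transform: it multiplies $e^{ikx}$ by $-i\,\mathrm{sgn}(k)/b_{|k|}$ if $K_0<|k|\le K$, and by $0$ otherwise. As $\int_0^\infty(1-\cos v)v^{-2}dv=\pi/2$, we have
\[
0\le1-b_k\le\frac{kh}{\pi}+\frac4{\pi k\bar h}\le C\ell^{-1/2}\qquad\text{for }K_0<k\le K .
\]
Therefore $\|\mathcal MS\|_2\le(1+o(1))\|S\|_2$.

We next show that $\mathcal MS$ is concentrated near $U$. The sequence $(b_k)$ is a difference of two bounded monotone sequences. So $(1/b_k)_{K_0<k\le K}$ has bounded total variation, and Abel summation bounds the kernel of $\mathcal M$ by $C/|x|$ for $|x|\le\pi$. The function $S$ is supported on an arc that starts at $U$ and has length $qD\le\ell^{-1/4}$. Let $A$ be the arc with center $U$ and radius $\ell^{-1/8}$. Then
\begin{equation}\label{tail}
\|1_{A^c}\mathcal MS\|_2^2\le C\ell^{1/8}\Big(\int_\T|S|\Big)^2\le C\ell^{-1/8}\|S\|_2^2 .
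\end{equation}
Put $W=(w\circ G)|G'|$, so that $\|F\|_w^2=\frac12\int_\T WF^2$ for even $F$. If $F$ is supported on $A$ and $A\cap(-A)=\emptyset$, then $\|F^{\rm ev}\|_w^2=\frac14\int_\T WF^2$. Since $w$ is positive and uniformly continuous, $\sup_AW\le(1+o(1))W(U)+C\ell^{-1/8}$. If $A\cap(-A)\neq\emptyset$, then $A$ contains $0$ or $\pi$, and $\sup_AW\le C\ell^{-1/8}$. We apply these facts to $F=1_A\mathcal MS$, and add the part \eqref{tail} by means of $(a+b)^2\le(1+\ell^{-1/16})a^2+(1+\ell^{1/16})b^2$. In both cases,
\begin{equation}\label{local}
\|(\mathcal MS)^{\rm ev}\|_w^2\le\Big(\frac{1+o(1)}4\,W(U)+C\ell^{-1/16}\Big)\|S\|_2^2 .
\end{equation}

The function $(\alpha\circ G)|G'|$ is Lipschitz and $\beta>1/2$. So \eqref{incr} gives
\[
\E\big(\|S\|_2^2\mid U,D\big)=\frac1D\sum_{i=1}^q\E\big((\Delta_iY)^2\mid U,D\big)\le q\big(\alpha(G(U))|G'(U)|+C\ell^{-c}\big).
\]
Combine this with \eqref{hilbert} and \eqref{local}. Since $D\psi(D)=1/\lambda$ and $\ell^{-c}\int_\T1/p\to0$ for every $c>0$, we obtain
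\[
\E\|X^{\rm high}\|_w^2\le\frac{\lambda^2}{\pi^2q}\Big(\frac{1+o(1)}4\int_\T\frac{((\alpha w)\circ G)\,G'^2}{p}+o(1)\Big)\le\frac{(1+o(1))\lambda^2}{\pi^2q}\int_0^1\frac{\alpha w}f .
\]
In the last step we used $p\ge(\frac12-o(1))(f\circ G)|G'|$, the fact that $G$ covers $[0,1]$ twice, and $\int\alpha w/f\ge\kappa^2$. Finally $\lambda=\log K+\frac12\log\ell$ and $\log K\le\ell$. Hence \eqref{low} and Minkowski's inequality give \eqref{goal}. $\Box$

\subsection{Proof of Theorem \ref{main}.}
\textbf{Step 1. Upper bound.} For $K=\lceil\ell m^{1/(2\beta)}\rceil$ and large $m$ we have $K\le m$ and $\log K\sim\ell/(2\beta)$. By \eqref{jackson} the squared bias is $o(1/m)$. Proposition \ref{upper} then gives $\sup_g\IMSE_g(\hat g_{K,f^*})\le(1+o(1))\mathcal V_{m,n}$.

\medskip\noindent
\textbf{Step 2. A fixed design.} Let $1<\beta'<\beta$ and $\mathcal Ay=(mN)^{-1}\sum_{j,c}X^{j,c}[y]$. Given the clusters, the IMSE equals $\|\mathcal Ag-g\|_w^2+V$, where $V$ does not depend on $g$. Step 1 with $g=0$ gives $\E V\le(1+o(1))\mathcal V_{m,n}$.

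Let $\chi^{(k)}$ be the polynomial such that $\chi^{(k)}(G(x))=\cos kx$. By \eqref{jackson}, $\sum_k(1+k)^{2\beta'}g_k^2\le C$ on $\Sigma(\beta,L)$. So the Chebyshev series of $g$ converges uniformly, and by the Cauchy--Schwarz inequality,
\[
\sup_g\|(\mathcal A-\Pi_K)g\|_w^2\le C\,\Xi,\qquad \Xi=\sum_{k\ge0}(1+k)^{-2\beta'}\|(\mathcal A-\Pi_K)\chi^{(k)}\|_w^2 .
\]
When $Y$ is replaced by $\chi^{(k)}$, we have $\|S\|_2^2\le4q\min(k^2D,1/D)$, whose expectation is at most $8qk/\lambda$. As in \eqref{low} and \eqref{hilbert}, it follows that $\E\|X[\chi^{(k)}]\|_w^2\le C(1+k)\ell\log\ell$. Lemma \ref{unbiased}, independence and \eqref{Nq} now give $\E\,\Xi\le C\ell\log\ell/(mN)=o(\mathcal V_{m,n})$.

The maximal IMSE given the clusters is at most $V+C\,\Xi+o(1/m)$. This has expectation at most $(1+o(1))\mathcal V_{m,n}$, so some realization of the clusters is a fixed design with the required risk.

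\medskip\noindent
\textbf{Step 3. Test functions for the lower bound.} Fix $\eta\in\,]0,1/2[$ and an integer $M$. In Steps 3 to 5 the constants may depend on them. Divide $[0,1]$ into the intervals $I_r=[(r-1)/M,r/M]$, and let $\alpha_r$ and $w_r$ be the infima of $\alpha$ and $w$ on $I_r$. For $k\ge1$ put
\[
\phi_{rk}(t)=\sqrt{2M}\,\sin\big(\pi k(Mt-r+1)\big)1_{I_r}(t),\qquad\gamma_{rk}=\frac{\sqrt{\alpha_r}}{\pi Mk}.
\]
The $\phi_{rk}$, $k\geq1$, form an orthonormal basis of $L^2(I_r)$. Choose smooth functions $0\le\chi_r\le1$, with compact support in the interior of $I_r$, such that $\int_{I_r}(1-\chi_r)\le\eta/(2M)$. Let $k_0$ be a large integer, independent of $m$ and $n$. For $k>k_0$ put $u_{rk}=\gamma_{rk}\chi_r\phi_{rk}$. Then
\begin{equation}\label{diag}
\int u_{rk}\phi_{rk}\ge(1-\eta)\gamma_{rk}.
\end{equation}
A finite sum $v_r=\sum_{k>k_0}c_{rk}\gamma_{rk}\phi_{rk}$ satisfies $\int_{I_r}v_r'^2=\alpha_r\sum_kc_{rk}^2$ and $\|v_r\|_2^2\le Ck_0^{-2}\sum_kc_{rk}^2$. Apply Lemma \ref{rkhs}(i), with $\eta/2$, to $\sum_r\chi_rv_r$. For $k_0$ large this gives $\|\sum c_{rk}u_{rk}\|^2\le(1+\eta)\sum c_{rk}^2$. By duality,
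\begin{equation}\label{bessel}
\sum_r\sum_{k>k_0}\langle u_{rk},F\rangle^2\le(1+\eta)\|F\|^2\qquad\text{for all }F\in\HH .
\end{equation}
The sum $\sum_r\sum_{k>k_0}u_{rk}(t)^2$ is at most $C/k_0$ and vanishes outside a fixed compact subset of $]0,1[$. By Lemma \ref{rkhs}(ii), it is at most $\eta R(t,t)$ for all $t$ when $k_0$ is large.

Let $T$ have at most $n$ points. If $V_T\neq\{0\}$, choose an orthonormal basis $(F_i)$ of $V_T$ whose first element is $R(\cdot,t)/\sqrt{R(t,t)}$ for some $t\in T$. We have $\|P_Tu\|^2=\sum_i\langle u,F_i\rangle^2$. After summation over the $u_{rk}$, the first element contributes at most $\eta$, and each of the others at most $1+\eta$. Thus, for every such $T$,
\begin{equation}\label{trace}
\sum_r\sum_{k>k_0}\|P_Tu_{rk}\|^2\le(1+2\eta)(n-1).
\end{equation}

For the low frequencies, let $F_{rk}=\int R(s,\cdot)\phi_{rk}(s)ds\in\HH$. Then $\langle u,F_{rk}\rangle=\int u\phi_{rk}$ for $u\in\HH$. Moreover $\sum_{k\geq1}\|F_{rk}\|^2=\sum_{k\geq1}\E(\int\varepsilon\phi_{rk})^2=\int_{I_r}R(t,t)dt$. By Lemma \ref{rkhs}(iii), for $k_0$ large we can choose smooth functions $u_{rk}\in\HH$, $k\le k_0$, such that
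\begin{equation}\label{lowfreq}
\|u_{rk}\|=1\qquad\text{and}\qquad\sum_{k\le k_0}\Big(\int u_{rk}\phi_{rk}\Big)^2\ge(1-\eta)\int_{I_r}R(t,t)\,dt .
\end{equation}

\medskip\noindent
\textbf{Step 4. The prior.} Now take $K=\lfloor(m/\ell^6)^{1/(2\beta)}\rfloor$ and $g_\theta=\sum_r\sum_{k\le K}\theta_{rk}u_{rk}$. The $\theta_{rk}$ have the prior of Lemma \ref{vantrees}, with half-widths $a_{rk}=\ell\sqrt{k/m}$.

The terms with $k\le k_0$ contribute $O(\ell/\sqrt m)$ to $|g_\theta|_\beta$. The others form $\sum_r\chi_rv_r$, where $v_r$ is a trigonometric polynomial of degree $K$ and period $2/M$. Its coefficients are independent, centered and bounded by $C\ell/\sqrt{mk}$. The squares of these bounds sum to at most $C\ell^3/m$. Hence $\|g_\theta\|_w\le C$ always, and Hoeffding's inequality gives
\[
\mathbb P\big(|v_r(t)|>\ell^{5/2}m^{-1/2}\big)\le2e^{-c\ell^2}\qquad\text{for each }t.
\]
By Bernstein's inequality for trigonometric polynomials, $\|v_r\|_\infty$ is at most twice the maximum of $|v_r|$ on a grid of $CK$ points, and $|\chi_rv_r|_\beta\le CK^\beta\|v_r\|_\infty$. So $|g_\theta|_\beta\le C\ell^{-1/2}\le L$ for large $m$, outside an event of probability at most $CKe^{-c\ell^2}=O(m^{-2})$.

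Projecting an estimator on the closed convex set $\Sigma(\beta,L)$ of $L^2(w)$ does not increase its maximal risk, and it makes the loss bounded under the prior. For the projected estimator, the maximal IMSE is at least the Bayes risk minus $O(m^{-2})$.

\medskip\noindent
\textbf{Step 5. Conclusion.} Consider any sequential design and any estimator. Let $J(u)=\E\sum_j\|P_{T_j}u\|^2$, as in Lemma \ref{vantrees}. By Bessel's inequality,
\[
\|\hat g-g_\theta\|_w^2\ge\sum_r\sum_{k\le K}w_r\Big(\int(\hat g-g_\theta)\phi_{rk}\Big)^2 .
\]
We apply Lemma \ref{vantrees} to each term. For $k\le k_0$ we use $J(u_{rk})\le m$ and \eqref{lowfreq}, and for $k>k_0$ we use \eqref{diag}. This gives
\begin{align}
\sup_g\IMSE_g(\hat g)\ \ge\ &\frac{1-\eta-o(1)}m\sum_rw_r\int_{I_r}R(t,t)\,dt\nonumber\\
&+(1-\eta)^2\sum_r\sum_{k_0<k\le K}\frac{w_r\gamma_{rk}^2}{J(u_{rk})+\pi^2m/(k\ell^2)} .\label{master}
\end{align}
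By \eqref{trace}, the denominators in the double sum add up to at most $(1+2\eta)m(n-1)+O(m/\ell)$. On the other hand,
\[
\sum_r\sum_{k_0<k\le K}\sqrt{w_r}\,\gamma_{rk}\sim\frac{\ell}{2\pi\beta}\cdot\frac1M\sum_r\sqrt{\alpha_rw_r}.
\]
By the Cauchy--Schwarz inequality, the double sum in \eqref{master} is therefore at least
\[
\frac{(1-o(1))\,\ell^2}{(1+2\eta)\,4\pi^2\beta^2m(n-1)}\Big(\frac1M\sum_r\sqrt{\alpha_rw_r}\Big)^2 .
\]
The $o(1)$ terms do not depend on $n$, on the design or on the estimator. Letting $m\to\infty$, then $\eta\to0$ and $M\to\infty$, we get $\liminf_m\inf_{n\ge2}\mathcal R_{m,n}/\mathcal V_{m,n}\ge1$. $\Box$

\subsection{Proof of Theorem \ref{structure}.}
We keep the notation of Steps 3 to 5 and prove a local version of \eqref{trace}. Divide $[0,1/(2\beta)]$ into $M$ equal closed intervals, and let $[\tau_1,\tau_2]$ be one of them with $\tau_1>0$. Put
\[
\mathcal B=I_r\times[\tau_1,\tau_2],\qquad\mathcal K=\{k:\ k_0<k\le K,\ m^{\tau_1}<k\le m^{\tau_2}\}.
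\]
Fix $0<\delta<\tau_1$. Call a gap \emph{relevant} if its location is within $\delta$ of $I_r$ and its exponent is within $\delta$ of $[\tau_1,\tau_2]$. Let $T$ be a nonempty set of at most $n$ points, with $n_{\mathcal B}(T)$ relevant gaps. We claim that, uniformly in $T$,
\begin{equation}\label{localtrace}
\sum_{k\in\mathcal K}\|P_Tu_{rk}\|^2\le(1+\eta)\,n_{\mathcal B}(T)+o(n).
\end{equation}

The set $T$ cuts $[0,1]$ into at most $n+1$ intervals of positive length: its gaps and at most two end intervals. We have $|u_{rk}|\le C/k$ and $|u_{rk}'|\le C$. So for such an interval $E=[t,t']$, of length $e$,
\[
d(E):=\frac1e\sum_{k\in\mathcal K}\big(u_{rk}(t')-u_{rk}(t)\big)^2\le C\min\big(e\,m^{\tau_2},\ e^{-1}m^{-\tau_1}\big).
\]
If $E$ is a gap whose exponent is not within $\delta$ of $[\tau_1,\tau_2]$, then $d(E)\le Cm^{-\delta}$. If $E$ is a gap whose location is not within $\delta$ of $I_r$, then either $d(E)=0$ or $e\ge\delta$. If $E$ is an end interval, then either $d(E)=0$ or $e\ge c$, because $\chi_r$ vanishes near $0$ and $1$. Hence the sum of $d(E)$ over all the intervals other than the relevant gaps is $O(nm^{-\delta})=o(1)$.

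Let $F=\int R(s,\cdot)\mu(ds)\in V_T$, where $\mu$ is a signed measure on $T$. Let $\Phi$ be the function $t\mapsto\mu(]t,1])$ minus its mean over $[0,1]$. It is constant inside each interval $E$, and
\[
\langle F,u\rangle=\int u\,d\mu=\int_0^1\Phi u'\qquad\text{for }u\in H_0^1 .
\]
Taking $u'=\Phi$ and using Lemma \ref{rkhs}(i), we get $\|\Phi\|_2\le C\|F\|$. In particular $\Phi$ is a well defined linear function of $F$. The elements $F$ for which $\Phi$ vanishes on all the relevant gaps form a subspace $V'$ of $V_T$, of codimension at most $n_{\mathcal B}(T)$. For $F\in V'$, the Cauchy--Schwarz inequality gives
\[
\sum_{k\in\mathcal K}\langle F,u_{rk}\rangle^2\le\|\Phi\|_2^2\sum_{E\text{ not a relevant gap}}d(E)=o(1)\|F\|^2 .
\]
Complete an orthonormal basis of $V'$ into one of $V_T$, and use \eqref{bessel} for the added elements. This proves \eqref{localtrace}.

The design is non-sequential, so its law does not depend on $\theta$. Sum \eqref{localtrace} over the units, take expectations, apply the portmanteau theorem and let $\delta\to0$. We obtain
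\[
\limsup_{m\to\infty}\frac1{m(n-1)}\sum_{k\in\mathcal K}J(u_{rk})\le(1+\eta)\,\nu(\mathcal B).
\]
Also $\sum_{k\in\mathcal K}\gamma_{rk}\sim\sqrt{\alpha_r}\,|\mathcal B|\,\ell/\pi$, where $|\mathcal B|$ is the area of $\mathcal B$. We apply the Cauchy--Schwarz inequality in \eqref{master} to each box separately, and let $\eta\to0$. The left side of (i) is then at least
\[
\frac1{\pi^2}\sum_{\mathcal B}\alpha_rw_r\frac{|\mathcal B|^2}{\nu(\mathcal B)}-\Big(\sup_m\frac{n}{\ell^2}\Big)\sum_r\int_{I_r}R(t,t)\big(w(t)-w_r\big)dt .
\]
Let $M\to\infty$. The second term tends to zero. By the Lebesgue differentiation theorem, $\nu(\mathcal B)/|\mathcal B|\to\rho(t,\tau)$ along the boxes containing $(t,\tau)$, for almost every $(t,\tau)$. Fatou's lemma gives (i).

For (ii), let $\nu$ be the limit of a subsequence of $(\nu_m)$. The proof of (i) applies along this subsequence. By (i), Theorem \ref{main} and $n=O(\ell^2)$, we have $\iint\alpha w/\rho\le\kappa^2/(2\beta)^2$, the integral being over $[0,1]\times[0,1/(2\beta)]$. On the other hand,
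\[
\frac{\kappa^2}{(2\beta)^2}=\Big(\iint\sqrt{\alpha w}\Big)^2\le\iint\frac{\alpha w}\rho\cdot\iint\rho\qquad\text{and}\qquad\iint\rho\le1 .
\]
So equality holds throughout. This forces $\rho=2\beta f^*$ almost everywhere on the rectangle, and leaves no other mass for $\nu$. Compactness gives (ii). $\Box$

\subsection{Proof of Theorem \ref{adaptive}.}
The first stage uses three groups of $m_0=\lfloor m/\ell\rfloor$ units, with two measurements on each unit.

\medskip\noindent
\textbf{Choice of the density.} Divide $[0,1]$ into $K_0=\lfloor\ell\rfloor$ equal intervals. To each interval assign $\lfloor m_0/K_0\rfloor$ units of the first group, and observe them at its two ends. On this interval let $\hat\alpha$ be $K_0$ times the average squared increment, truncated to $[1/\ell,\ell]$. Let $\hat f$ be the density proportional to $\sqrt{\hat\alpha w}$.

Before truncation, $\hat\alpha$ has mean $\alpha+o(1)$ uniformly, by \eqref{incr}, and variance at most $C\ell^4/m$. By Chebyshev's inequality it is everywhere within $1/\ell$ of its mean, outside an event of probability at most $C\ell^7/m$. The truncation ensures that $\int\alpha w/\hat f\le C\ell$ in all cases. Therefore
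\begin{equation}\label{fhat}
\E\int_0^1\alpha w/\hat f=\kappa^2+o(1).
\end{equation}

\medskip\noindent
\textbf{Choice of the cutoff.} Observe each unit of the other two groups on one cluster, with $q=1$, cutoff $m$ and $p=1/(2\pi)$. The parameters $K_0,h,\bar h,\psi$ are those of Definition \ref{estimator} for this cutoff. Let $\bar X_k'$ and $\bar X_k''$ be the averages of $X_k$ over the two groups. For each power of two $K\in[e^{\sqrt\ell},m]$, put
\[
\hat B(K)=\sum_{K<k\le m}\bar X_k'\bar X_k'',\qquad B(K)=\E\hat B(K)=\sum_{K<k\le m}g_k^2 .
\]
Let $\hat K$ be the smallest such $K$ with $\hat B(K)\le2/(m\ell)$. If there is none, let $\hat K=m$, and put $B(m)=0$.

By \eqref{incr}, $\E((\Delta_1Y)^2\mid U,D)\le CD$. Given $D$, the functions $\cos k(U+D)-\cos kU$ of $U$ are orthogonal. So for real numbers $c_k$, $K<k\le m$,
\[
\E\Big(\sum_kc_kX_k\Big)^2\le C\ell\sum_k\frac{c_k^2}{k^2}\int_0^\infty\frac{1-\cos kv}{v^2}\,dv\le C\ell\sum_k\frac{c_k^2}k .
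\]
The covariance matrix $\Gamma$ of $(X_k)_{K<k\le m}$ thus has operator norm at most $C\ell/K$ and trace at most $C\ell^2$. As the two groups are independent,
\[
\Var\hat B(K)\le\frac{2\|\Gamma\|_{\rm op}B(K)}{m_0}+\frac{\mathrm{tr}\,\Gamma^2}{m_0^2}\le\xi_m\Big(\frac{B(K)}m+\frac1{m^2}\Big),\qquad\xi_m=C\ell^5e^{-\sqrt\ell}.
\]
If $B(K)>4/(m\ell)$, the event $\hat K=K$ implies $\hat B(K)\le B(K)/2$. Its probability is then at most $4\Var\hat B(K)/B(K)^2$. There are $O(\ell)$ values of $K$, so
\begin{equation}\label{biashat}
\E\sum_{k>\hat K}g_k^2\le\frac4{m\ell}+\frac{C\ell^2\xi_m}m+Cm^{-2\beta}=o(1/m).
\end{equation}
Let $K^*$ be the smallest power of two above $\ell m^{1/(2\beta)}$. For large $m$ it belongs to $[e^{\sqrt\ell},m]$, and $B(K^*)\le1/(m\ell)$ by \eqref{jackson}. Hence $\mathbb P(\hat K>K^*)\le2\ell^2\xi_m\to0$. Since $\log\hat K\le\ell$,
\begin{equation}\label{Khat}
\E(\log\hat K)^2\le(1+o(1))\,\ell^2/(2\beta)^2 .
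\end{equation}

\medskip\noindent
\textbf{Second stage.} Let $\tilde g$ be the estimator $\hat g_{\hat K,\hat f}$ computed on the remaining $m-3m_0\sim m$ units, with the same value of $\ell$. Apply Proposition \ref{upper} given the first stage. The variables $\hat K$ and $\hat f$ are independent, so \eqref{jackson}, \eqref{fhat}, \eqref{biashat} and \eqref{Khat} give the result. $\Box$

\subsection{Proof of Proposition \ref{classical}.}
Fix a smooth function $\chi$ with compact support in $]0,1[$ and $\|\chi\|_2=1$. For an integer $K\ge1$ let $v_k(t)=\chi(Kt-k)$, $0\le k<K$. For $c$ small, $\sum_k\theta_kv_k\in\Sigma(\beta,L)$ whenever all $|\theta_k|\le cK^{-\beta}$.

For a common design take $K=2n$. At least $n$ of the $v_k$ vanish on the design. If $v$ is their sum, the two functions $\pm cK^{-\beta}v$ give the same observations. This proves the first bound.

Next apply Lemma \ref{vantrees} to the functions $v_k$, with half-widths $cK^{-\beta}$ and the orthonormal functions $\sqrt Kv_k$. The inequalities of Bessel and Cauchy--Schwarz give
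\begin{equation}\label{bumps}
\sup_g\IMSE_g(\hat g)\ge\frac{cK}{\sum_kJ(v_k)+K^{2\beta+1}} .
\end{equation}
For the Wiener process, $\|P_Tv\|^2$ is the sum of $(v(t')-v(t))^2/(t'-t)$ over the gaps of $T\cup\{0\}$. For $t<t'$,
\[
\sum_k\frac{(v_k(t')-v_k(t))^2}{t'-t}\le C\min\Big(K,\frac1{t'-t}\Big).
\]
We bound the sum over the gaps by the sum over all the pairs of points. For independent uniform times and $K\ge2$, each pair contributes at most $C\log K$ in expectation. Thus $\sum_kJ(v_k)\le Cmn^2\log K$. The choice $K\asymp(mn^2\log(mn))^{1/(2\beta+1)}$ in \eqref{bumps} proves the second bound. $\Box$

\subsection{Proof of Theorem \ref{rates}.}
\textbf{Upper bound.} Use $N=\lfloor n/2\rfloor$ clusters on each unit, with $q=1$, $K_0=0$, $h=1/(2K)$, $\bar h=1$, $p=1/(2\pi)$ and
\[
\psi(v)=\frac{(v^{2H}+\sigma^2)^{1/2}}{Z\,v^{3/2}},\qquad Z=\int_h^1\frac{(v^{2H}+\sigma^2)^{1/2}}{v^{3/2}}\,dv .
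\]
For $1\le k\le K$ the interval $[kh,k\bar h]$ contains $[1/2,1]$. So $b_k\ge c$ and $\mathcal M$ is bounded on $L^2(\T)$. The measurement errors are centered and independent, so \eqref{decomp} remains valid when they are included in $X[Y]$. Now $\E(\|S\|_2^2\mid U,D)\le C(D^{2H}+\sigma^2)/D$, and \eqref{hilbert} gives $\E\|X^{\rm high}\|_w^2\le CZ^2$. Hence
\[
\mathcal R_{m,n}\le C\Big(K^{-2\beta}+\frac1m+\frac{Z^2}{mn}\Big).
\]
Here $Z^2\le C(\sigma^2K+z_H)$, where $z_H$ equals $K^{1-2H}$, $(\log2K)^2$ or $1$ according to whether $H<1/2$, $H=1/2$ or $H>1/2$. Take for $K$ the smallest of the numbers $m^{1/(2\beta)}$, $(mn/\sigma^2)^{1/(2\beta+1)}$ and, if $H<1/2$, $(mn)^{1/(2\beta+1-2H)}$, rounded up. The upper bound follows.

\medskip\noindent
\textbf{Lower bound.} Either source of error can be simulated from the seed, so removing it cannot increase $\mathcal R_{m,n}$.

First remove the processes $\varepsilon_j$, and let $\sigma>0$. The proof of Lemma \ref{vantrees}, and hence \eqref{bumps}, holds with $J(v)=\sigma^{-2}\E\sum_iv(t_i)^2$, the sum being over all the measurements. So $\sum_kJ(v_k)\le Cmn/\sigma^2$. Taking $K\asymp(mn/\sigma^2)^{1/(2\beta+1)}$ gives the second term.

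Now remove the measurement errors instead. The spectral representation of the fractional Brownian motion states that, for a finitely supported signed measure $\mu$,
\[
\Var\int\varepsilon\,d\mu=c_H\int_{\mathbb R}\Big|\int(e^{i\omega t}-1)\mu(dt)\Big|^2|\omega|^{-2H-1}d\omega .
\]
A smooth function $u$ with compact support in $]0,1[$ satisfies $u(t)=(2\pi)^{-1}\int\hat u(\omega)(e^{i\omega t}-1)d\omega$. By the Cauchy--Schwarz inequality and \eqref{dual}, $u\in\HH$ and $\|u\|^2\le C\int|\hat u|^2|\omega|^{2H+1}d\omega$. So \eqref{bumps} applies. With $K=1$ it gives the term $1/m$.

If $H<1/2$, H\"older's inequality gives $\|u\|^2\le C\|u\|_2^{1-2H}\|u'\|_2^{1+2H}$. Thus $\|\sum c_kv_k\|^2\le CK^{2H}\sum c_k^2$. By duality and summation over an orthonormal basis of each $V_{T_j}$, we get $\sum_kJ(v_k)\le CmnK^{2H}$. Taking $K\asymp(mn)^{1/(2\beta+1-2H)}$ gives the third term. If $H=1/2$, the third term comes from Theorem \ref{main}. $\Box$

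\section{Appendix}

The space $\HH$ consists of the functions $F=\E(\zeta\varepsilon(\cdot))$, where $\zeta$ lies in the closed linear span of $\varepsilon$, and $\|F\|^2=\E\zeta^2$. We write $\mu(u)=\int u\,d\mu$. By the Riesz representation theorem, a function $u$ belongs to $\HH$ with $\|u\|\le a$ if and only if
\begin{equation}\label{dual}
\mu(u)^2\le a^2\,\Var\,\mu(\varepsilon)\qquad\text{for every finitely supported signed measure }\mu .
\end{equation}
Let $H_0^1$ be the space of absolutely continuous functions $u$ with $u'\in L^2$ and $u(0)=u(1)=0$. Comparisons of $\HH$ with Sobolev spaces under the Sacks--Ylvisaker conditions are due to Ritter, Wasilkowski and Wo\'zniakowski (1995) \cite{RWW}. We need a version with the exact leading constant, so we give a proof.

\begin{lemma}\label{rkhs}
Suppose that (A)--(C) hold.
\begin{enumerate}
\item[(i)] $H_0^1\subset\HH$. For each $\eta>0$ there is $C_\eta$ such that
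\[
\|u\|^2\le(1+\eta)\int_0^1\frac{u'^2}{\alpha}+C_\eta\|u\|_2^2\qquad\text{for all }u\in H_0^1 .
\]
\item[(ii)] $R(t,t)>0$ for $0<t<1$.
\item[(iii)] $C^\infty([0,1])\cap\HH$ is dense in $\HH$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Let $F\in\HH$. For a step function $\phi$, \eqref{Q} gives $|\int\phi\,dF|\le\|F\|Q(\phi)^{1/2}\le C\|F\|\|\phi\|_2$. So $F$ is absolutely continuous with $F'\in L^2$, and
\begin{equation}\label{Fprime}
\Big|\int_0^1\phi F'\Big|\le\|F\|\,Q(\phi)^{1/2}\qquad\text{for all }\phi\in L^2 .
\end{equation}
Now take $F=\int R(s,\cdot)\mu(ds)$ with $\mu$ finitely supported, so that $\|F\|^2=\Var\,\mu(\varepsilon)$. As in \cite{SY} and \cite{BBL}, (A) and (C) give, in the sense of distributions on $]0,1[$,
\[
F''=-\alpha\mu+F_2,\qquad F_2(t)=\langle R^{(0,2)}(\cdot,t^+),F\rangle,\qquad|F_2|\le C\|F\| .
\]
Let $u\in H_0^1$ and $\phi=(u/\alpha)'$. Testing this identity against $u/\alpha\in H_0^1$ gives $\mu(u)=\int\phi F'+\int F_2u/\alpha$. By \eqref{Fprime} and \eqref{dual}, $u\in\HH$ and
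\[
\|u\|\le Q(\phi)^{1/2}+C\|u\|_2 .
\]
Write $R^{(1,1)}$ as the sum of a smooth kernel and a kernel of norm at most $\eta'$ in $L^2([0,1]^2)$. Integrating the smooth part by parts in both variables, we get
\[
Q(\phi)\le\int_0^1\alpha\phi^2+\eta'\|\phi\|_2^2+C_{\eta'}\|u\|_2^2 .
\]
By (B), $\|\phi-u'/\alpha\|_2\le C\|u\|_2$. Taking $\eta'$ small proves (i).

Part (ii) follows from (i) and $u(t)^2\le\|u\|^2R(t,t)$. For (iii), write $F\in\HH$ as the sum of an affine function and some $u\in H_0^1$. By (i), both terms belong to $\HH$. Also by (i), the approximation of $u$ in $H_0^1$ by smooth compactly supported functions holds in $\HH$. $\Box$

\medskip
The second lemma is the van Trees inequality, see Gill and Levit (1995) \cite{GL}, with the Fisher information of a sequential design written in terms of the projections $P_{T_j}$.

\begin{lemma}\label{vantrees}
Let $\varepsilon$ be Gaussian, and let $g_\theta=\sum_k\theta_ku_k$ be a finite sum with $u_k\in\HH$. Let the $\theta_k$ be independent, with densities $a_k^{-1}\cos^2(\pi\theta_k/(2a_k))$ on $[-a_k,a_k]$. For any sequential design, any estimator $\hat g$, any $\phi\in L^2$ and any $k$,
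\[
\E\Big(\int(\hat g-g_\theta)\phi\Big)^2\ge\frac{(\int u_k\phi)^2}{J(u_k)+\pi^2/a_k^2},\qquad\text{where }J(u)=\E\sum_{j=1}^m\|P_{T_j}u\|^2 .
\]
The expectations are taken over $\theta$, the seed and the observations.
\end{lemma}

\noindent\textbf{Proof.} Suppose that step $i$ selects the unit $j_i$ and the time $t_i$. Regarding the times as fixed, consider the error of the best linear prediction of $\varepsilon(t_i)$ from the values at the times already used for this unit. After division by its standard deviation, it can be written $\mu_i(\varepsilon)$ for a finitely supported measure $\mu_i$. If the standard deviation is zero, or if the design has stopped, put $\mu_i=0$. In the first of these cases, \eqref{dual} shows that the new response is the same function of the past for all $g\in\HH$.

Each choice of unit and time is a function of the past. By induction on $i$, the processes $\varepsilon_j$ are therefore independent given the past, with the same conditional Gaussian laws as for fixed times. So, when $\mu_i\neq0$, the variable $\zeta_i=\mu_i(Y_{j_i}-g_\theta)$ is standard normal given $\theta$ and the past. The likelihood ratio with respect to $g=0$ is
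\[
\exp\sum_i\Big(\mu_i(g_\theta)\mu_i(Y_{j_i})-\tfrac12\mu_i(g_\theta)^2\Big).
\]
The score for $\theta_k$ is the martingale sum $\sum_i\mu_i(u_k)\zeta_i$. It is centered given $\theta$, and its second moment is $\E\sum_i\mu_i(u_k)^2$. The nonzero functions $\int R(s,\cdot)\mu_i(ds)$ with $j_i=j$ form the Gram--Schmidt basis of $V_{T_j}$. This second moment is thus $J(u_k)$.

Let $\mathcal S$ be the logarithmic derivative in $\theta_k$ of the joint density of $\theta$ and the data. The prior of $\theta_k$ has Fisher information $\pi^2/a_k^2$, so $\E\mathcal S^2=J(u_k)+\pi^2/a_k^2$. We may assume that the left side of the inequality is finite. The prior density vanishes at $\pm a_k$, so an integration by parts in $\theta_k$ gives $\E\big(\mathcal S\int(\hat g-g_\theta)\phi\big)=\int u_k\phi$. The Cauchy--Schwarz inequality ends the proof. $\Box$

\end{document}
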